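# Monotone Empirical Bayes Tests Without a Prior: Exact Minimax Regret Under an Indifference Zone

Claude

*Autonomous unpublished manuscript*

**Abstract:** A statistician carries out $n$ one-sided tests with linear loss, one after another, in a continuous one-parameter exponential family. The parameters are never revealed and need not come from a prior. The aim is to do as well as the best of $N$ competing procedures, which may use covariates and whose sizes are bounded away from 0 and 1. We estimate their risks with a new kernel sequence, average the procedures, and make the average monotone. If the parameters stay a distance $\tau$ from the boundary between the hypotheses, the total regret is $O((\ln n\ln\ln n)^3\ln N)$ in every family. A lower bound on a conditional second moment can replace this assumption. Rules that select one competitor at each stage have regret at least of order $\sqrt n$.

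Under the first assumption we find the asymptotic minimax regret, including its constant. One formula covers every family whose sample space has a finite endpoint, and families on the whole line that satisfy a tail condition. For the normal family the sizes need not be restricted, and the minimax regret of the classical sequence compound problem is asymptotic to $(2\ln n)^{5/2}(\ln\ln n)^3/(30\pi^4\tau^2)$.

AMS Classification: 62C12, 62C25, 62C20.

Keywords: Empirical Bayes, sequence compound problem, monotone test, kernel sequence, minimax regret.

## 1. Introduction

Let $X$ have density
$$f_\theta(x)=\exp\{\theta x-\psi(\theta)\}h(x),\qquad -\infty\le a<x<b\le\infty, \tag{1.1}$$
where $h$ is positive and continuous and $\theta$ lies in the natural parameter space $\Omega$. The hypotheses are $H_0:\theta\le\theta_0$ and $H_1:\theta>\theta_0$, with $\theta_0$ interior to $\Omega$. A wrong decision costs $|\theta-\theta_0|$. We reparametrize so that $\theta_0=0$ and $h=f_0$.

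A test $\delta$ gives the probability $\delta(x)$ of deciding for $H_1$. Its risk is $R(\theta,\delta)=\theta^+-\theta E_\theta\delta(X)$ and its size is $E_0\delta(X)$. The monotone test with cutoff $c$ decides for $H_1$ when $X\ge c$. We write $R(\theta,c)$ for its risk and $p(c)=\int_c^bh$ for its size. By the Neyman–Pearson lemma, the monotone test of the same size as $\delta$ has no larger risk at any $\theta$.

In the empirical Bayes problem this decision recurs with parameters drawn independently from one unknown prior. Gupta and Li (2001) combined monotone tests with kernels of growing order. They obtained regret $o((\ln n)^{3+\epsilon}/n)$ per decision at each prior with a finite mean and a nondegenerate Bayes test. They asked for a better kernel sequence, and they doubted that an attainable lower bound could be found for the families (1.1) all at once. We show that nearly parametric rates need no prior at all, and we take up both questions in this wider setting.

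An *environment* is described as follows. There is a filtration $(\mathcal F_t)$. The parameter $\theta_t$ and $N\ge2$ competing tests for stage $t$ are $\mathcal F_{t-1}$-measurable. The observation $X_t$ is $\mathcal F_t$-measurable and has density $f_{\theta_t}$ given $\mathcal F_{t-1}$. We may take the competitors to be monotone, with cutoffs $c_{t1},\dots,c_{tN}$. These lie in a known compact interval $I\subset(a,b)$ of positive length. For the normal family $N(\theta,1)$ we also allow $I=[-\infty,\infty]$.

The statistician knows $n$. At stage $t$ the available information $\mathcal O_t\subset\mathcal F_{t-1}$ consists of $X_1,\dots,X_{t-1}$ together with the competitors and any covariates up to stage $t$. A *rule* uses $\mathcal O_t$ to choose a test $\delta_t$, which is applied to $X_t$. Its total regret is
$$E\sum_{t=1}^nR(\theta_t,\delta_t)-\min_{i\le N}E\sum_{t=1}^nR(\theta_t,c_{ti}). \tag{1.2}$$
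No competitor is assumed to be close to a Bayes test.

Fix a known $\tau>0$ with $[-\tau,\tau]$ interior to $\Omega$. Let $\mathcal R_n(N)$ be the minimax value of (1.2) over environments with all $|\theta_t|\ge\tau$. Let $\mathcal R_n^*$ be the corresponding value when the competitors are all the constant cutoffs in $I$. With fixed parameters and unrestricted cutoffs, this is the regret of the classical sequence compound problem.

Write $|\cdot|$ for the length of an interval and put
$$D(u)=\sup_{x\in I}\big|\{\theta\in\Omega:f_\theta(x)\ge e^{-u}\}\big|,\qquad \Lambda(u)=\frac{\{D(u)\ln u\}^3}{24\pi^4\tau^2}. \tag{1.3}$$
Our main result, Theorem 5.2, is that
$$\mathcal R_n(N)\sim\Lambda\Big(\ln\frac n{\ln N}\Big)\ln N,\qquad \mathcal R_n^*\sim\frac12\int_1^{\ln n}\Lambda(u)\,du, \tag{1.4}$$
as $n/\ln N\to\infty$ and $n\to\infty$ respectively. It holds for compact $I$ under a tail condition (H), which is automatic if $a$ or $b$ is finite. It also holds for the normal family with unrestricted cutoffs. The family enters only through the width $D(u)$ of its likelihood function, and one kernel sequence attains (1.4) in all these cases. Without (H) we still obtain polylogarithmic regret.

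The reason for these rates is that making a mixture of tests monotone lowers the risk, at all $\theta\ne0$ simultaneously, by an amount quadratic in the disagreement of the tests. A suitable kernel sequence estimates risk differences with negligible bias and with a variance of the same quadratic form. The gain pays for the variance.

Compound problems go back to Robbins (1951). Samuel (1963), Van Ryzin (1966) and Johns (1967) studied the sequential version, where the classical bound for finitely many parameter values is $O(\sqrt n)$. Hannan and Van Ryzin (1965) found faster rates for two simple hypotheses in the nonsequential problem, under extra conditions. For tests under a fixed prior, see Johns and Van Ryzin (1972), Van Houwelingen (1976) and Liang (2000). Polyanskiy and Wu (2021) and Chen and Wu (2026) give sharp orders for empirical Bayes estimation.

The closest recent work is Chen, Lei, Sudijono, Sun and Xie (2025). In the nonsequential normal problem they estimate the risks of cutoff rules with a sinc kernel and select the best rule in a class. Up to logarithms, their total regret is $\sqrt n$ in general, and it is smaller under further conditions on the class and the parameters. To our knowledge, neither polylogarithmic regret against arbitrary competitors nor the order of either quantity in (1.4) was known.

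Several tools are borrowed.

- Monotonization is as in Brown, Cohen and Strawderman (1976). Convexity in the size is classical and is used for weighting $p$-values by Dobriban (2016).
- For observed losses, the use of curvature in exponential weighting is due to Vovk (1990). See also Haussler, Kivinen and Warmuth (1998) and Juditsky, Rigollet and Tsybakov (2008). Lattimore and György (2021) give general variational bounds for unobserved losses.
- Aggregation over several scales follows the idea of Gaillard and Gerchinovitz (2015). The information argument for the lower bound is of the kind in Yang and Barron (1999).

Section 2 collects preliminary facts and Section 3 introduces the kernel sequence. Section 4 constructs the tests and bounds their regret. Section 5 gives the lower bounds. The proofs are in Section 6, except for those of three lemmas, which are in the appendix.

## 2. Preliminary

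Throughout, $C$ denotes a constant that may change from line to line. For $c,c'\in(a,b)$, let $J$ be the interval between them and put
$$B_\theta(c',c)=\int_J\big|\theta(1-e^{-\theta(x-c)})\big|f_\theta(x)\,dx .$$
The first lemma measures the gain from monotonization.

**Lemma 2.1.** (i) *As a function of the size $p(c)$, the risk $R(\theta,c)$ has first derivative $-\theta f_\theta(c)/h(c)$ and second derivative $\theta^2f_\theta(c)/h(c)^2$. Its first-order Taylor remainder is $B_\theta(c',c)$. Hence, if $(w_i)$ is a probability vector and $p(c)=\sum_iw_ip(c_i)$, then*
$$\sum_iw_iR(\theta,c_i)-R(\theta,c)=\sum_iw_iB_\theta(c_i,c).$$

(ii) *If $|\theta|\ge\tau$ and $\ln h$ has oscillation at most $\omega$ on $[c-l,c+l]$, then*
$$B_\theta(c',c)\ge\frac{e^{-\omega}\tau^2}{2+\tau l}\,(|J|\wedge l)\int_Jf_\theta .$$

The function $\theta\mapsto\ln f_\theta(x)$ is concave and upper semicontinuous. Thus $\{\theta:f_\theta(x)\ge e^{-u}\}$ is a closed interval. Denote it by $[\theta_-(x,u),\theta_+(x,u)]$ and its length by $D_x(u)$. Define $\Lambda_x$ by putting $D_x$ for $D$ in (1.3).

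**Lemma 2.2.** *Let $I$ be compact.*

(i) *For some $\gamma_0>0$, $f_\theta(x)\le Ce^{-\gamma_0|\theta|}$ for all $x\in I$ and $\theta\in\Omega$.*

(ii) *For some $u_0$, the ratios $D_x(u)/(u-u_0)$, $x\in I$, and $D(u)/(u-u_0)$ are nonincreasing in $u>u_0$.*

(iii) *$D_x(u)/u\to(x-a)^{-1}+(b-x)^{-1}$ uniformly on $I$.*

(iv) *For each $\epsilon>0$ there is an interval $I'\subset I$ of positive length on which $\Lambda_x(u)\ge(1-\epsilon)\Lambda(u)$ for all large $u$.*

For compact $I$, the sharp upper bound uses the following condition.

**(H)** $\Omega$ is unbounded and, as $u\to\infty$ and $r\to0$,
$$\sup\Big\{\frac{|\ln h(x+y)-\ln h(x)|}{1+D(u)|y|}:\ x\in I,\ |y|\le\frac{ru}{D(u)}\Big\}\to0 .$$

**Remark 2.1.** If $a$ or $b$ is finite, then $D(u)\asymp u$ and (H) follows from the continuity of $h$. This covers the gamma and inverse Gaussian families and every family on a bounded interval. Condition (H) also holds for $h(x)\propto\exp(\theta_0x-|x|^q)$ with $q>1$, where $D(u)\asymp u^{1-1/q}$, and for the log-gamma family, where $D(u)\sim u/\ln u$. In both cases $\ln h$ has Lipschitz constant $o(D(u))$ on the range in question.

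## 3. A kernel sequence

The kernels are indexed by a large number $u$. Put
$$r=(\ln u)^{-1/5},\qquad v=\ln u+r^{-4}\sim\ln u,$$
and define
$$\Psi(z)=\frac{\Gamma(\frac12-iz)}{\sqrt\pi}\exp\Big\{ivz-\frac{z^2}{r^3u}\Big\},\qquad K(z)=\frac{\operatorname{Im}\Psi(z)}{\pi z}\quad(z\in\mathbb R). \tag{3.1}$$
Damped sinc kernels are standard for analytic densities; see Golubev and Levit (1996). The gamma factor gives exponential decay together with bias below $e^{-u}$, while the frequency $v$ is only of order $\ln u$.

Let $S(z)=(\sin z/z)'$. By Plancherel's theorem, $\int S^2=\pi/3$.

**Lemma 3.1.** *As $u\to\infty$, the following hold.*

(i) *$|K^{(j)}(z)|\le Cv^{j+1}e^{-\pi|z|/2}/(1+v|z|)$ for $|z|\le ru$ and $j=0,1$.*

(ii) *$v^{-2}K'(z/v)\to S(z)/\pi$ for each $z$.*

(iii) *For real $|\mu|\le1/r$,*
$$\Big|\int e^{\mu z}K(z)\,dz-1\Big|+\int_{|z|>ru}e^{\mu z}(|K|+|K'|)\,dz\le e^{-u/(2r)} .$$

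We use $K$ in three settings. Each specifies an interval $I_u$, a width $d$, and numbers $\theta_-\le\beta\le\theta_+$ for every $x\in I_u$.

- **(A)** $I$ is compact and (H) holds. Take $I_u=I$, $d=D(u)$, $\theta_\pm=\theta_\pm(x,u)$ and $\beta=0$.
- **(B)** The family is normal. Take $d=2\sqrt{2u}\sim D(u)$, $I_u=[-C_0d,C_0d]$ for a fixed $C_0$, $\theta_\pm=x\pm d/2$ and $\beta=x$.
- **(C)** $I$ is compact and the family is arbitrary. Take $I_u=I$, $d=4u/\gamma_0$, $\theta_\pm=\pm d/2$ and $\beta=0$.

Fix $\epsilon\in(0,1)$ and set
$$k=\frac{(1+\epsilon)d}{2\pi},\qquad \rho=kv,\qquad l=\frac1{d\sqrt v},\qquad \bar\theta=\frac{\theta_++\theta_-}2,\qquad s=\frac{\bar\theta+\beta}2 .$$
With $y=X-x$, our estimate of $\partial R(\theta,x)/\partial x=\theta f_\theta(x)$ is
$$V(X,x)=\frac{h(x)}{h(X)}\,e^{-sy}\,\{skK(ky)-k^2K'(ky)\}\,\mathbf 1\{|ky|\le ru\}. \tag{3.2}$$

**Lemma 3.2.** *In each setting the following hold as $u\to\infty$, uniformly over $\theta\in\Omega$, $x\in I_u$ and intervals $J\subset I_u$.*

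(i) *$|E_\theta V(X,x)-\theta f_\theta(x)|\le e^{-u/(40r)}$.*

(ii) *$|V(X,x)|\le C\rho^2$ and $\int_{I_u}|V(X,x)|\,dx\le C\rho\ln v$.*

(iii) $\displaystyle E_\theta\Big[\int_JV(X,x)\,dx\Big]^2\le(1+o(1))\frac{\rho^3}{3\pi}\,(|J|\wedge l)\int_J(f_\theta+e^{-u}).$

Apart from the term $e^{-u}$, the bound in (iii) depends on $J$ and $\theta$ exactly as the bound in Lemma 2.1(ii) does.

## 4. Monotone tests for arbitrary parameter sequences

Suppose that the competing cutoffs lie in $I_u$. Fix $c_0\in I_u$ and $\eta>0$. At stage $t$, define a probability vector $(w_{ti})_{i\le N}$ and a cutoff $c_t$ by
$$w_{ti}\propto\exp\Big\{-\eta\sum_{j<t}\int_{c_0}^{c_{ji}}V(X_j,x)\,dx\Big\},\qquad p(c_t)=\sum_{i=1}^Nw_{ti}\,p(c_{ti}). \tag{4.1}$$
The rule decides for $H_1$ when $X_t\ge c_t$. Put $\Delta_{ti}=\int_{c_t}^{c_{ti}}V(X_t,x)\,dx$.

**Lemma 4.1.** *If $\eta=O(\rho^{-3})$, then in every environment the regret of (4.1) is at most*
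$$\frac{\ln N}\eta+E\sum_{t,i}w_{ti}\Big\{(1+o(1))\frac\eta2\Delta_{ti}^2-B_{\theta_t}(c_{ti},c_t)\Big\}+ne^{-u/(50r)} .$$
*Here $u\to\infty$, and the $o(1)$ term does not depend on $n$, $N$ or the environment.*

**Lemma 4.2.** *Suppose that all $|\theta_t|\ge\tau$, and that the competing cutoffs at any one stage differ by at most $\sigma\le\infty$. Take $\eta=3\pi(1-\epsilon)\tau^2/\rho^3$. For $u$ beyond a threshold that does not depend on $n$, $N$ or $\sigma$, the regret is at most*
$$\frac{\rho^3\ln N}{3\pi(1-\epsilon)\tau^2}+\tau^2n(\sigma^2\wedge1)e^{-u}+ne^{-u/(50r)} .$$

To treat parameters near zero, let $G_t$ be the conditional law of $\theta_t$ given $\mathcal O_t$, and put
$$\kappa_t=\min_{x\in I}\,h(x)^{-2}\int\theta^2f_\theta(x)\,dG_t(\theta).$$

**Theorem 4.1.** *Take any family (1.1) and any compact $I$. Use (4.1) in setting (C) with $u=\ln n$. The following hold for all large $n$ and all $N\ge2$.*

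(i) *If all $|\theta_t|\ge\tau$ and $\eta$ is as in Lemma 4.2, the regret is at most $C(\ln n\ln\ln n)^3\ln N$.*

(ii) *For each $\kappa\in(0,1]$ there is a choice of $\eta$ for which the regret in every environment is at most*
$$\frac C\kappa(\ln n\ln\ln n)^3\ln N+\frac12\sum_{t=1}^nE(\kappa-\kappa_t)^+ .$$

*The constants depend only on the family, $I$, $\epsilon$ and, in (i), $\tau$.*

**Remark 4.1.** In the usual empirical Bayes model, $\kappa_t$ is a positive constant unless the prior is concentrated at 0. Part (ii) also allows priors that change with time or with covariates, without any smoothness. Since $|\theta|f_\theta\le C$ on $I$, a class of competitors can be replaced by a uniform $1/n$-net at a cost $O(1)$. For example, cutoffs that change at most $j$ times need only $\ln N=O((j+1)\ln n)$.

For large classes there is a reduction to least squares. Use setting (C) with $u=\ln n$. Let any online regression method produce $\hat p_t$ from the covariates and from earlier responses $Y_1,\dots,Y_{t-1}$. Let $p_t$ be the point of $p(I)$ nearest to $\hat p_t$, and use the cutoff $c_t$ of size $p_t$. Put $W_t=V(X_t,c_t)/h(c_t)$, but reset $W_t$ to 0 if $W_t(\hat p_t-p_t)>0$, a device of Cutkosky (2020). The next response is $Y_t=p_t+W_t/\kappa$.

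**Theorem 4.2.** *Take any family and any compact $I$, and suppose that all $\kappa_t\ge\kappa$, where $0<\kappa\le1$. For large $n$ we have $|Y_t|\le C(\ln n\ln\ln n)^2/\kappa$. The regret against any competitor with $\mathcal O_t$-measurable sizes $p_t^*\in p(I)$ is at most*
$$1+\frac\kappa2E\sum_{t=1}^n\{(Y_t-\hat p_t)^2-(Y_t-p_t^*)^2\}.$$

**Remark 4.2.** Let the covariates $z_t\in\mathbb R^\nu$ have norm at most 1, and let $p_t^*=\lambda^{\mathsf T}z_t\in p(I)$. For the Vovk–Azoury–Warmuth method, the last sum is at most $\|\lambda\|^2+\nu\max_tY_t^2\ln(1+n/\nu)$ (Cesa-Bianchi and Lugosi (2006), Theorem 11.8). The regret is then at most
$$\|\lambda\|^2+C\kappa^{-1}\nu(\ln n)^5(\ln\ln n)^4 .$$
Each stage needs $O(\nu^2)$ arithmetic operations and one evaluation each of $V/h$ and $p^{-1}$.

We now return to the indifference zone and to sharp constants.

**Theorem 4.3.** *Suppose that $I$ is compact and (H) holds, or that the family is normal and $I=[-\infty,\infty]$. Then monotone rules built from (4.1) give*
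$$\mathcal R_n(N)\le(1+o(1))\Lambda\Big(\ln\frac n{\ln N}\Big)\ln N,\qquad \mathcal R_n^*\le\frac{1+o(1)}2\int_1^{\ln n}\Lambda(u)\,du,$$
*as $n/\ln N\to\infty$ and $n\to\infty$ respectively.*

## 5. Lower bound

Here $I$ is compact and $\Omega$ is unbounded, but (H) is not assumed. For a prior $G$, write $R(G,c)$ for the Bayes risk and $f_G$ for the marginal density. Let $\mathrm{KL}$ denote Kullback–Leibler divergence.

**Lemma 5.1.** *Fix $\epsilon>0$. For $x\in I$ and large $u$ there are a number $Q=e^{-u+o(u)}$ and finitely supported priors $G_\xi$ on $\{\theta\in\Omega:|\theta|\ge\tau\}$, indexed by $|\xi|\le e^{-\epsilon u}$, with the following properties. They hold uniformly in $x$ and in $|\xi|,|\xi'|\le e^{-\epsilon u}$.*

(i) *$R(G_\xi,c)$ decreases for $c<x+\xi$ and increases for $c>x+\xi$, and*
$$R(G_\xi,x+\xi')-R(G_\xi,x+\xi)=(1+o(1))Q(\xi-\xi')^2 .$$

(ii) *$\mathrm{KL}(f_{G_\xi},f_{G_{\xi'}})\le(1+o(1))Q(\xi-\xi')^2/\Lambda_x(u)$.*

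(iii) *$\int(f_{G_\xi}^{1/2}-f_{G_{\xi'}}^{1/2})^2\ge e^{-u+o(u)}(\xi-\xi')^2$.*

By (i) and (ii), each unit of information gained about $\xi$ costs about $\Lambda_x(u)$ in regret. The next lemma makes this precise.

**Lemma 5.2.** *Let $\xi$ be uniform on $M\ge2$ points of $[0,e^{-\epsilon u}]$ that are at least $\sigma$ apart, where $\ln M=O(u)$. Given $\xi$, draw $n'$ parameters independently from $G_\xi$, where $n'\sigma^2\ge e^{(1+\epsilon)u}$. Then the expected total risk of any rule exceeds that of the cutoff $x+\xi$ by at least $(1-o(1))\Lambda_x(u)\ln M$.*

**Theorem 5.1.** *In every family with unbounded $\Omega$,*
$$\mathcal R_n(N)\ge(1-o(1))\Lambda\Big(\ln\frac n{\ln N}\Big)\ln N,\qquad \mathcal R_n^*\ge\frac{1-o(1)}2\int_1^{\ln n}\Lambda(u)\,du,$$
*as $n/\ln N\to\infty$ and $n\to\infty$ respectively. The bounds apply to all rules, monotone or not. They remain true if the parameters and competitors are required to be nonrandom.*

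In the normal family $D_x$ does not depend on $x$, so these bounds extend to unrestricted cutoffs. Theorems 4.3 and 5.1 therefore give the main result.

**Theorem 5.2.** *Suppose that $I$ is compact and (H) holds, or that the family is normal and $I=[-\infty,\infty]$. Then the minimax regrets over $|\theta_t|\ge\tau$ satisfy (1.4). In particular, for the normal family,*
$$\mathcal R_n(N)\sim\frac{(2\ln n)^{3/2}(\ln\ln n)^3}{3\pi^4\tau^2}\ln N\quad(N\text{ fixed}),\qquad \mathcal R_n^*\sim\frac{(2\ln n)^{5/2}(\ln\ln n)^3}{30\pi^4\tau^2}.$$
*If $a$ or $b$ is finite and $\gamma=\max_{x\in I}\{(x-a)^{-1}+(b-x)^{-1}\}$, then for every $h$,*
$$\mathcal R_n(N)\sim\frac{(\gamma\ln n\ln\ln n)^3}{24\pi^4\tau^2}\ln N\quad(N\text{ fixed}),\qquad \mathcal R_n^*\sim\frac{\gamma^3(\ln n)^4(\ln\ln n)^3}{192\pi^4\tau^2}.$$

The monotonization in (4.1) cannot be omitted.

**Proposition 5.1.** *In any family, let the competitors be two fixed cutoffs $c_1<c_2$ in $(a,b)$. Suppose that each $\delta_t$ is a mixture of these two tests with weights determined by $\mathcal O_t$. Then for large $n$ the regret is at least $\sqrt n/C$ for some sequence in $\{-\tau,\tau\}^n$.*

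**Remark 5.1.** For the minimax problem (1.2) and the families in Theorem 5.2, no kernel sequence improves on (3.1) to first order, and the attainable lower bound has a single form. In this setting that answers the questions in Remarks 4.2 and 5.2 of Gupta and Li (2001). Our bounds concern the worst parameter sequence, and we do not claim a better rate at a fixed prior.

**Remark 5.2.** We do not determine the exact regret when (H) fails, for instance when $\Omega$ is bounded. Theorems 4.1 and 4.2 still apply to those families.

## 6. Proofs

### 6.1. Proof of Lemma 3.2

In each setting we have $d\to\infty$, $d=O(u)$, $\theta_+-\theta_-\le d$, $\beta=O(d)$, and $f_\theta(x)\le C$ on $I_u$. We claim that, for some $\omega_u\to0$,
$$|\ln h(x+y)-\ln h(x)+\beta y|\le\omega_u(1+d|y|)\qquad\text{for }|y|\le2\pi ru/d, \tag{6.1}$$
$$f_\theta(x)\le\exp\Big\{-u-\frac u{2d}\operatorname{dist}(\theta,[\theta_-,\theta_+])\Big\}\qquad\text{for }\theta\notin[\theta_-,\theta_+]. \tag{6.2}$$

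In (A), (6.1) is (H). The concave function $\ln f_\theta(x)$ is at least $-u/2$ at $\theta=0$ and is below $-u$ outside $[\theta_-,\theta_+]\subset[-d,d]$. This gives (6.2). In (B), the left side of (6.1) equals $y^2/2$, and (6.2) is immediate from the normal density. In (C), use the uniform continuity of $\ln h$ near $I$ and Lemma 2.2(i).

*Part (i).* With $\mu=(\theta-s)/k$,
$$E_\theta V(X,x)=f_\theta(x)\int_{|z|\le ru}e^{\mu z}\{sK(z)-kK'(z)\}\,dz .$$
Integration by parts shows that the same integral over $\mathbb R$ equals $\theta\int e^{\mu z}K$. If $|\mu|\le1/r$, Lemma 3.1(iii) bounds the bias by $Cu^2e^{-u/(2r)}$.

If $|\mu|>1/r$, put $t=|\theta|/d$. For large $u$ we have $t\ge1/(7r)$ and $|\mu|\le7t$, and the distance in (6.2) is at least $|\theta|/2$. Hence $f_\theta(x)\le e^{-ut/4}$, and
$$|\theta|f_\theta(x)+|E_\theta V|\le\big(dt+Cu^3e^{7rut}\big)e^{-ut/4}\le e^{-u/(40r)} .$$

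*Parts (ii) and (iii).* For $|y|\le u/(2d)$, (6.2) gives
$$f_\theta(x)e^{(\theta-\bar\theta)y}\le(f_\theta(x)+e^{-u})e^{d|y|/2}.$$
Define
$$g(y)=e^{d|y|/4+\omega_u(1+d|y|)}\{Cdk|K(ky)|+k^2|K'(ky)|\}\,\mathbf 1\{|ky|\le ru\}.$$
We have $|\beta-s|\le d/4$ and $\theta+\beta-2s=\theta-\bar\theta$. Therefore (6.1) yields
$$|V(x+y,x)|\le g(y),\qquad V(x+y,x)^2f_\theta(x+y)\le g(y)^2(f_\theta(x)+e^{-u}). \tag{6.3}$$
Since $\pi k/2=(1+\epsilon)d/4$, Lemma 3.1 shows that
$$g(y)\le\frac{C\rho^2e^{-\epsilon d|y|/8}}{1+\rho|y|},\qquad \rho^{-2}g(z/\rho)\to\frac{|S(z)|}\pi .$$
Thus $\|g\|_\infty\le C\rho^2$ and $\|g\|_1\le C\rho\ln v$, which proves (ii). Dominated convergence gives $\|g\|_2^2\sim\rho^3/(3\pi)$.

Let $\phi=\mathbf 1_J\,(f_\theta+e^{-u})^{1/2}$. By (6.3), the second moment in (iii) is at most $\|g*\phi\|_2^2$. Young's inequality and $\|\phi\|_1^2\le|J|\,\|\phi\|_2^2$ give
$$\|g*\phi\|_2^2\le\min\{\|g\|_2^2|J|,\ \|g\|_1^2\}\,\|\phi\|_2^2 .$$
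Finally, $\|g\|_2^2\,l\asymp\rho^2\sqrt v$ exceeds $\|g\|_1^2$ for large $u$. This proves (iii). ∎

### 6.2. Proofs of Lemmas 4.1 and 4.2

The weight $w_{ti}$ is proportional to $\exp(-\eta\sum_{j<t}\Delta_{ji})$. By Lemma 3.2(ii), $\eta|\Delta_{ti}|\to0$ uniformly. Telescoping the logarithm of the sum of these exponentials gives, for every competitor $j$,
$$-\sum_t\Delta_{tj}\le\frac{\ln N}\eta+\frac1\eta\sum_t\ln\sum_iw_{ti}e^{-\eta\Delta_{ti}}
\le\frac{\ln N}\eta+\sum_{t,i}w_{ti}\Big\{-\Delta_{ti}+(1+o(1))\frac\eta2\Delta_{ti}^2\Big\}.$$
By Lemma 3.2(i), $E[\Delta_{ti}\mid\mathcal F_{t-1}]$ is within $|I_u|e^{-u/(40r)}$ of $R(\theta_t,c_{ti})-R(\theta_t,c_t)$. Taking expectations and applying Lemma 2.1(i) proves Lemma 4.1.

For Lemma 4.2, let $J$ be the interval between $c_t$ and $c_{ti}$, so that $|J|\le\sigma$. By (6.1), the oscillation of $\ln h$ on $[c_t-l,c_t+l]$ is $o(1)$. Lemma 2.1(ii) then gives
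$$B_{\theta_t}(c_{ti},c_t)\ge(1-o(1))\frac{\tau^2}2(|J|\wedge l)\int_Jf_{\theta_t}.$$
By Lemma 3.2(iii) and the choice of $\eta$, the conditional mean of the braces in Lemma 4.1 is at most $\tau^2(|J|\wedge l)|J|e^{-u}$. Since $l|I_u|\to0$, this is at most $\tau^2(\sigma^2\wedge1)e^{-u}$. ∎

### 6.3. Proofs of Theorems 4.1 and 4.2

Here $\rho\asymp\ln n\ln\ln n$, so Theorem 4.1(i) follows from Lemma 4.2.

For part (ii), condition on $\mathcal O_t$ and write $e_{ti}=p(c_{ti})-p(c_t)$. By Lemma 2.1(i), the conditional mean of $B_{\theta_t}(c_{ti},c_t)$ is at least $\kappa_te_{ti}^2/2$. By Lemmas 2.2(i) and 3.2(iii), that of $\Delta_{ti}^2$ is at most $C_1\rho^3e_{ti}^2$. Apply Lemma 4.1 with $\eta=\kappa/(2C_1\rho^3)$.

For Theorem 4.2, the conditional risk given $\mathcal O_t$ has second derivative at least $\kappa$ on $p(I)$. Before the reset, the conditional mean of $-W_t$ is within $o(1/n)$ of its derivative at $p_t$. The reset can only increase $W_t(p_t^*-p_t)$. So the regret at stage $t$ is at most $1/n$ plus the expectation of
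$$W_t(p_t^*-p_t)-\frac\kappa2(p_t^*-p_t)^2=\frac\kappa2\{(Y_t-p_t)^2-(Y_t-p_t^*)^2\}.$$
The reset also ensures that $|Y_t-p_t|\le|Y_t-\hat p_t|$. Summing over $t$ gives the regret bound. The bound on $Y_t$ follows from Lemma 3.2(ii). ∎

### 6.4. Proof of Theorem 4.3

Use setting (A) or (B). In both, $\rho^3/(3\pi\tau^2)\sim(1+\epsilon)^3\Lambda(u)$.

In the normal case, first move all competing cutoffs into $[-d,d]$. Lowering a cutoff to $d$ increases the risk only for $\theta<0$, and then by at most $|\theta|P_\theta(X\ge d)\le e^{-d^2/2}=e^{-4u}$. Raising a cutoff to $-d$ is symmetric.

For $\mathcal R_n(N)$, apply Lemma 4.2 with $u=\ln(n/\ln N)$. All remainder terms are $O(ne^{-u})=O(\ln N)$, while $\Lambda(u)\to\infty$. Then let $\epsilon\to0$.

For $\mathcal R_n^*$, put $L=\ln n$. Take an equally spaced grid of mesh at most $n^{-1/2}$, with $O(\sqrt{nL})$ points, on $I$ or, in the normal case, on $[-2\sqrt{2L},2\sqrt{2L}]$. Include both endpoints.

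A minimizer of $E\sum_tR(\theta_t,c)$ on this interval is an endpoint or a stationary point. In setting (A), the second derivative of $R$ with respect to the size is bounded. In setting (B), $|\partial^2R/\partial c^2|\le C\sqrt L$ on the interval. Hence restricting to the grid costs $O(\sqrt L)$.

Fix an integer $q\ge2$ and put $M=\lceil n^{1/(2q)}\rceil$. Build a tree whose leaves, of height 0, are the grid points. For $1\le j<q$, each node of height $j$ joins at most $M$ consecutive nodes of height $j-1$. The root, of height $q$, joins all $O(M\sqrt L)$ nodes of height $q-1$.

A node of height $j$ runs (4.1) with $u_j=jL/q$, taking the cutoffs of its children as competitors. In setting (B), take $C_0=\sqrt q$. The statistician uses the cutoff of the root.

The cutoff of a node lies between its extreme leaves. Thus at height $j$ we have $n(\sigma^2\wedge1)=O(e^{u_j})$. Both remainder terms in Lemma 4.2 are $O(1)$, the second because $r\to0$. Adding the bounds along the path from the root to the best leaf gives
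$$\mathcal R_n^*\le(1+o(1))\frac{(1+\epsilon)^3}{1-\epsilon}\cdot\frac L{2q}\sum_{j=1}^q\Lambda(jL/q).$$
The function $\Lambda$ is nondecreasing on $[1,\infty)$, and $L\Lambda(L)\le C\int_1^L\Lambda$ by Lemma 2.2(ii). Hence, for large $L$,
$$\frac Lq\sum_{j=1}^{q'}\Lambda(jL/q)=\{1+O(1/q)\}\int_1^L\Lambda,\qquad q'\in\{q-1,q\}. \tag{6.4}$$
Let $n\to\infty$, then $\epsilon\to0$ and $q\to\infty$. ∎

### 6.5. Proof of Lemma 5.1

All estimates below are uniform in $x\in I$. In this proof $\theta_\pm=\theta_\pm(x,u)$ and $d=D_x(u)$. Then $d\to\infty$, $d=O(u)$, and $|\theta_\pm|>\tau$ for large $u$. Put
$$m=\lfloor u/\ln^2u\rfloor,\qquad \ell=4\ln u,\qquad \pi_j=(2j-1)\pi,\qquad \rho=d\sum_{j\le m}\pi_j^{-1}\sim\frac{d\ln u}{2\pi}.$$
Thus $\rho^3/(3\pi\tau^2)\sim\Lambda_x(u)$.

*Step 1: a polynomial with local frequency $\rho$.* Let
$$\Pi(y)=\prod_{j=1}^m\Big(1+\frac{i\theta_+y}{\pi_j-i\ell}\Big)\Big(1-\frac{i\theta_-y}{\pi_j+i\ell}\Big).$$
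Each coefficient of $y$ is $O(d)=o(\rho)$, and
$$\sum_j|(\pi_j\pm i\ell)^{-1}-\pi_j^{-1}|=O(\ln\ell)=o(\ln u).$$
Hence $\Pi(z/\rho)\to e^{iz}$ locally uniformly in $\mathbb C$. On the real line, $|\Pi'|\le\rho|\Pi|$. Since $\cosh(z/2)=\prod_{j\ge1}(1+z^2/\pi_j^2)$ and $\ell^2/m\to0$, we also have
$$|\Pi(y)|^2\le C\prod_{\theta\in\{\theta_-,\theta_+\}}\frac{\cosh\{(\theta y-\ell)/2\}}{\cosh(\ell/2)},\qquad y\in\mathbb R. \tag{6.5}$$

Let $P(y)=(\operatorname{Im}\Pi(y)/y)'$, a real polynomial of degree below $2m$. Then $\rho^{-2}P(z/\rho)\to S(z)$ locally uniformly in $\mathbb C$, and
$$|P(y)|\le\frac{C\rho^2|\Pi(y)|}{1+\rho|y|},\qquad y\in\mathbb R. \tag{6.6}$$
For $|y|\le1/\rho$, (6.6) follows from the convergence. For other $y$ it follows from $|\Pi'|\le\rho|\Pi|$.

*Step 2: conversion to an exponential sum.* Let $\beta_0=2\tau$ if $\theta_++\theta_-\ge0$, and $\beta_0=-2\tau$ otherwise. Put
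$$\beta=\frac{\theta_++\theta_-}4+\beta_0,\qquad \zeta=u^2\tanh(y/u^2),\qquad F(y)=e^{\beta y}\cosh^{2m}(y/u^2)\,P(\zeta).$$
Then $F$ is a linear combination of the functions $e^{(\beta+j/u^2)y}$, $|j|\le2m$. Its coefficients are bounded by $e^{O(m\ln u)}=e^{o(u)}$.

The endpoint $\theta_\pm$ with the sign of $\beta_0$ has modulus at least $d/2\to\infty$. So, for large $u$, these exponents lie in $[\theta_-,\theta_+]\setminus[-\tau,\tau]$, and $2\beta_0$ is interior to $\Omega$. Also, $\rho^{-2}F(z/\rho)\to S(z)$ locally uniformly in $\mathbb C$.

For $\theta=\theta_\pm$ we have
$$e^{\theta y/2}\frac{\cosh\{(\theta\zeta-\ell)/2\}}{\cosh(\ell/2)}\le e^{\theta(y-\zeta)/2}+e^{\theta(y+\zeta)/2-\ell}.$$
Since $\zeta$ lies between 0 and $y$, the right side is bounded as follows.

- If $\theta y\le0$, it is at most 2.
- If $\theta y\ge2\ell$, it is at most $2e^{\theta y-\ell}$.
- If $0<\theta y<2\ell$, then $|y|\le2\ell/\tau$ and $\theta(y-\zeta)=o(1)$, so it is at most $2+e^{\theta y-\ell}$.

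At most one of $\theta_+y$ and $\theta_-y$ is positive. Thus (6.5) and (6.6) give
$$F(y)^2\le\frac{C\rho^4e^{2\beta_0y+4|y|/u}}{(1+\rho|\zeta|)^2}\,\big(1+u^{-4}e^{\theta_+y}+u^{-4}e^{\theta_-y}\big). \tag{6.7}$$

*Step 3: the priors.* Let $T$ consist of $\theta_\pm$ and the exponents of $F$. Define
$$A(y)=\cosh\tau y+\omega\sinh\tau y+u^{-4}\sum_{\theta\in T}e^{\theta y},\qquad \Phi=-3F/\rho^3,$$
where $\omega=O(u^{-2})$ is chosen so that $A'(0)=0$. On $|y|\le1/\rho$,
$$A=1+o(1),\quad A''=\tau^2+o(1),\quad \Phi=O(1/\rho),\quad \Phi''=O(\rho),$$
$$\Phi'(y)=3\int_0^1t^2\cos(t\rho y)\,dt+o(1)\ge\tfrac12 . \tag{6.8}$$

The last factor in (6.7) is at most $CA(y)$. Consider $\int F^2A^{-1}h(x+y)\,dy$. The part outside a small fixed neighbourhood of 0 is $O(\rho^2)$, because $2\beta_0$ is interior to $\Omega$. Inside it, $|\zeta|\ge|y|/2$, and dominated convergence after the substitution $y=z/\rho$ gives $(1+o(1))h(x)\rho^3\pi/3$. Hence
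$$\int\frac{\Phi(y)^2}{A(y)}\,h(x+y)\,dy\sim\frac{3\pi h(x)}{\rho^3}. \tag{6.9}$$

For $|\xi|\le e^{-\epsilon u}$, put $\alpha(\xi)=A'(\xi)/\Phi'(\xi)$ and $A_\xi=A-\alpha(\xi)\Phi$. By (6.8), $\alpha'(\xi)=\tau^2+o(1)$, and $\alpha(0)=0$. Since the coefficients of $\Phi$ are at most $e^{o(u)}$, each coefficient of $A_\xi$ is $1+o(1)$ times the corresponding coefficient of $A$. In particular it is positive, and $A_\xi/A\to1$ uniformly on $\mathbb R$. Therefore, with a normalizing constant $Z_\xi$,
$$f_{G_\xi}(x+y)=A_\xi(y)h(x+y)/Z_\xi$$
defines a prior $G_\xi$ on $T\cup\{-\tau,\tau\}$.

We have $Z_\xi\sim Z:=\int A(y)h(x+y)\,dy$. For $\theta\in[\theta_-,\theta_+]$,
$$\int e^{\theta y}h(x+y)\,dy=\frac{h(x)}{f_\theta(x)}\le h(x)e^u,$$
with equality at an endpoint lying on an unbounded side of $\Omega$. So $Z=e^{u+o(u)}$. Set $Q=\tau^2h(x)/(2Z)$.

*Step 4: the three properties.* The derivative of $R(G_\xi,x+y)$ in $y$ is $A_\xi'(y)h(x+y)/Z_\xi$. The function $A_\xi'$ is increasing and vanishes at $\xi$. Also, $A_\xi''=\tau^2+o(1)$ for $|y|\le e^{-\epsilon u}$. This proves (i).

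Next, the inequality $\ln t\le t-1$ with $t=Z_{\xi'}/Z_\xi$ gives
$$\mathrm{KL}(f_{G_\xi},f_{G_{\xi'}})\le\frac1{Z_\xi}\int\Big(A_\xi\ln\frac{A_\xi}{A_{\xi'}}-A_\xi+A_{\xi'}\Big)h(x+y)\,dy .$$
Since $A_\xi/A$ and $A_{\xi'}/A$ tend to 1 uniformly, the right side equals
$$(1+o(1))\frac{\tau^4(\xi-\xi')^2}{2Z}\int\frac{\Phi^2}A\,h(x+y)\,dy .$$
Together with (6.9), this proves (ii).

Finally, $\ln(f_{G_\xi}/f_{G_{\xi'}})(x+y)$ has derivative
$$\{\alpha(\xi')-\alpha(\xi)\}\frac{\Phi'A-\Phi A'}{A_\xi A_{\xi'}} .$$
By (6.8), on $|y|\le1/\rho$ this has constant sign and modulus at least $|\xi-\xi'|/C$. So the log ratio has modulus at least $|\xi-\xi'|/(C\rho)$ on a set of length $1/\rho$. Both densities are at least $1/(CZ)$ there. The integral in (iii) is therefore at least $(\xi-\xi')^2/(C\rho^3Z)$. ∎

### 6.6. Proof of Lemma 5.2

Replace $\delta_t$ by the monotone test of the same size. Then move its cutoff to the nearest point $x+\xi_t$ with $|\xi_t|\le e^{-\epsilon u}$. Neither step increases the Bayes risk. By Lemma 5.1(i) and (ii), the excess risk at stage $t$ is at least
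$$(1-o(1))\Lambda_x(u)\,E\,\mathrm{KL}(f_{G_\xi},f_{G_{\xi_t}}).$$
Since $\xi_t$ depends only on the past, the last expectation is at least the mutual information between $\xi$ and $X_t$ given the past. These terms add up to the mutual information between $\xi$ and $(X_1,\dots,X_{n'})$.

By Lemma 5.1(iii), the maximum likelihood estimate of $\xi$ is wrong with probability at most $M\exp\{-n'\sigma^2e^{-u+o(u)}\}$, which tends to 0. By Fano's inequality, the mutual information is $(1-o(1))\ln M$. ∎

### 6.7. Proof of Theorem 5.1

Fix a small $\epsilon$, and let $x$ be the midpoint of the interval $I'$ in Lemma 2.2(iv). In each construction below, the whole parameter sequence is drawn in advance. A bound on the average regret therefore gives the same bound for some nonrandom sequence.

*The bound for $\mathcal R_n(N)$.* By passing to subsequences, we may assume that $N$ is fixed or that $N\to\infty$.

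For fixed $N$, apply Lemma 5.2 with $M=N$, $n'=n$, $u=(1-4\epsilon)\ln n$ and $\sigma=e^{-\epsilon u}/N$. The competitors are the $N$ possible cutoffs $x+\xi$.

If $N\to\infty$, divide the stages into $\lfloor\log_2N\rfloor$ nearly equal blocks. Use the construction with $M=2$ independently in each block, with the block length in place of $n$. The competitors are all the resulting sequences of cutoffs.

In both cases Lemma 2.2(ii) gives the lower bound $(1-O(\epsilon)-o(1))\Lambda(\ln(n/\ln N))\ln N$. Let $\epsilon\to0$.

*The bound for $\mathcal R_n^*$.* Fix $q\ge2$ and $\epsilon<1/(4q)$. Put $L=\ln n$, $u_j=jL/q$ and $\sigma_j=n^{(j/q-1)/2}$. For $1\le j<q$, draw $\xi_j$ independently and uniformly from the multiples of $\sigma_jn^\epsilon$ in $[0,\sigma_{j+1}n^{-\epsilon}]$.

Divide the stages into $q-1$ blocks, each of length at least $n/q$, labelled in time order by $j=q-1,\dots,1$. In block $j$, use the prior $G_{\xi_j}$ of Lemma 5.1 with $u=u_j$ and centre $x_j=x+\sum_{i>j}\xi_i$. For large $n$ this centre lies in $I'$.

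Lemma 5.2 applies conditionally on the earlier blocks and on the $\xi_i$ with $i>j$. So in block $j$, the risk of any rule exceeds that of the cutoff $x_j+\xi_j$ by at least
$$(1-\epsilon-o(1))\Lambda(u_j)\Big(\frac1{2q}-2\epsilon\Big)L .$$
The constant cutoff $c^*=x+\sum_i\xi_i$ is within $q\sigma_jn^{-\epsilon}$ of $x_j+\xi_j$, and within $e^{-\epsilon u_j}$ of $x_j$. By Lemma 5.1(i), its own excess risk in block $j$ is at most
$$ne^{-u_j+o(L)}\sigma_j^2n^{-2\epsilon}=o(1).$$
Sum over $j$ and use (6.4). Then let $\epsilon\to0$ and $q\to\infty$. ∎

### 6.8. Proof of Proposition 5.1

Let the prior put mass $w$ at $\tau$ and $1-w$ at $-\tau$. With $J=[c_1,c_2]$, the difference of the two Bayes risks is
$$\tau\{wP_\tau(J)-(1-w)P_{-\tau}(J)\}.$$
It is affine in $w$, with positive slope and a zero $w_0\in(0,1)$. At $w=w_0\pm n^{-1/2}$ the better competitor is different, and its advantage is of order $n^{-1/2}$.

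The two laws of the whole sample have bounded Kullback–Leibler divergence. So at each stage, the expected weights given to the worse competitor under the two laws add up to at least $1/C$. Summing over the stages proves the claim. ∎

## Appendix

**Proof of Lemma 2.1.** The derivatives follow from $\partial R/\partial c=\theta f_\theta(c)$ and $p'(c)=-h(c)$. The Taylor remainder is
$$\int_c^{c'}\theta\Big\{f_\theta(x)-\frac{f_\theta(c)}{h(c)}h(x)\Big\}dx=B_\theta(c',c).$$
The linear terms cancel on averaging, which proves (i).

For (ii), we may take $c'>c$ by symmetry. Let $l'=|J|\wedge l$, $J_0=[c,c+l']$ and $t=\theta l'$. Bound $h$ by its extreme values on $J_0$. The contribution of $J_0$ to $B_\theta$, divided by $\int_{J_0}f_\theta$, is then at least
$$\frac{e^{-\omega}}{l'}\,t\Big(1-\frac t{e^t-1}\Big)\ge\frac{e^{-\omega}}{l'}\cdot\frac{t^2}{2+|t|}\ge\frac{e^{-\omega}\tau^2l'}{2+\tau l}.$$
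Here we used $e^t-1\ge t+t^2/2$ for $t>0$, and $t/(e^t-1)\ge1-t/2$ for $t<0$. On $J\setminus J_0$, the factor multiplying $f_\theta$ is at least $\tau(1-e^{-\tau l'})\ge\tau^2l'/(1+\tau l')$. Adding the two parts proves (ii). ∎

**Proof of Lemma 2.2.** Choose $\gamma_0$ so that the closed $\gamma_0$-neighbourhood of $I$ lies in $(a,b)$. For $\theta\ge0$ we have $e^{\psi(\theta)}\ge e^{\theta(x+\gamma_0)}p(x+\gamma_0)$. A symmetric bound holds for $\theta\le0$. This proves (i).

The set $\{(\theta,u):\ln f_\theta(x)\ge-u\}$ is convex. So $D_x$ is concave and nonnegative for $u\ge u_0:=\max_I\ln(1/h)$, which proves (ii).

Put $\psi=\infty$ outside $\Omega$. Then $\psi(\theta)/\theta$ tends to $b$ as $\theta\to\infty$ and to $a$ as $\theta\to-\infty$. This proves (iii), and it also proves (iv) when an endpoint is finite.

If both endpoints are infinite, then $f_\theta(x')\ge e^{-u}$ with $x'\in I$ forces $|\theta|=o(u)$. Hence $f_\theta(x)\ge e^{-u-o(u)}$ for all $x\in I$. By (ii), $D_{x'}(u)\le(1+o(1))D_x(u)$ uniformly, and (iv) follows. ∎

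**Proof of Lemma 3.1.** For real $z$ we have $|\Gamma(\frac12-iz)|^2=\pi/\cosh\pi z$, so
$$|\Psi(z)|\le\sqrt2\exp\{-\pi|z|/2-z^2/(r^3u)\}.$$
On the line $\frac12+i\mathbb R$, the function $\Gamma'/\Gamma$ is $O(\ln(2+|z|))$ and has bounded derivative. Hence $|\Psi^{(j)}|\le Cv^j|\Psi|$ for $|z|\le ru$ and $j=1,2$. This gives (i) directly when $|z|\ge1/v$. When $|z|\le1/v$, use $\pi K(z)=\int_0^1\operatorname{Im}\Psi'(tz)\,dt$.

Part (ii) holds because $\Psi(z/v)\to e^{iz}$ locally uniformly in $\mathbb C$.

For (iii), note that $\Psi$ is analytic on $\operatorname{Im}z>-\frac12$ and $\Psi(0)=1$. Shift the principal value integral of $e^{\mu z}\Psi(z)/z$ to the line $\operatorname{Im}z=u$. This gives
$$\int e^{\mu z}K(z)\,dz=1+\frac1\pi\operatorname{Im}\int_{\operatorname{Im}z=u}\frac{e^{\mu z}\Psi(z)}z\,dz .$$
At $z=y+iu$ we have $|\Gamma(\frac12-iz)|\le\Gamma(u+\frac12)\le u^u$. Therefore
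$$|\Psi(z)|\le\exp\{-u/r^4+u/r^3-y^2/(r^3u)\}.$$
For $|\mu|\le1/r$, the last integral thus has modulus at most $e^{-u/(2r^4)}$.

Finally, for real $|z|>ru$ we have $|K|+|K'|\le Ce^{-z^2/(r^3u)}$ and $|\mu z|\le rz^2/(r^3u)$. So the tail integral is at most $Ce^{-(1-r)u/r}$. ∎

## References

[1] Brown, L. D., Cohen, A. and Strawderman, W. E. (1976). A complete class theorem for strict monotone likelihood ratio with applications. *Ann. Statist.* **4**, 712–722.

[2] Cesa-Bianchi, N. and Lugosi, G. (2006). *Prediction, Learning, and Games.* Cambridge University Press.

[3] Chen, J., Lei, L., Sudijono, T., Sun, L. and Xie, T. (2025). Compound selection decisions: an almost SURE approach. Preprint.

[4] Chen, J. and Wu, Y. (2026). Sharp regret–Hellinger bounds and optimal rates for Gaussian empirical Bayes via polynomial approximation. arXiv:2605.02070.

[5] Cutkosky, A. (2020). Parameter-free, dynamic, and strongly-adaptive online learning. *Proc. 37th International Conference on Machine Learning.*

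[6] Dobriban, E. (2016). Weighted mining of massive collections of $p$-values by convex optimization. arXiv:1603.05334.

[7] Gaillard, P. and Gerchinovitz, S. (2015). A chaining algorithm for online nonparametric regression. *Proc. 28th Conference on Learning Theory.*

[8] Golubev, G. K. and Levit, B. Y. (1996). Asymptotically efficient estimation for analytic distributions. *Math. Methods Statist.* **5**, 357–368.

[9] Gupta, S. S. and Li, J. (2001). Monotone empirical Bayes tests based on kernel sequence estimation. *Technical Report #01-03, Department of Statistics, Purdue University.*

[10] Hannan, J. F. and Van Ryzin, J. R. (1965). Rate of convergence in the compound decision problem for two completely specified distributions. *Ann. Math. Statist.* **36**, 1743–1752.

[11] Haussler, D., Kivinen, J. and Warmuth, M. K. (1998). Sequential prediction of individual sequences under general loss functions. *IEEE Trans. Inform. Theory* **44**, 1906–1925.

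[12] Johns, M. V., Jr. (1967). Two-action compound decision problems. *Proc. Fifth Berkeley Symp. Math. Statist. Probab.* **1**, 463–478.

[13] Johns, M. V., Jr. and Van Ryzin, J. R. (1972). Convergence rates for empirical Bayes two-action problems II. Continuous case. *Ann. Math. Statist.* **43**, 934–947.

[14] Juditsky, A., Rigollet, P. and Tsybakov, A. B. (2008). Learning by mirror averaging. *Ann. Statist.* **36**, 2183–2206.

[15] Lattimore, T. and György, A. (2021). Mirror descent and the information ratio. *Proc. 34th Conference on Learning Theory.*

[16] Liang, T. (2000). On an empirical Bayes test for a normal mean. *Ann. Statist.* **28**, 648–655.

[17] Polyanskiy, Y. and Wu, Y. (2021). Sharp regret bounds for empirical Bayes and compound decision problems. arXiv:2109.03943.

[18] Robbins, H. (1951). Asymptotically subminimax solutions of compound statistical decision problems. *Proc. Second Berkeley Symp. Math. Statist. Probab.*, 131–148.

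[19] Samuel, E. (1963). Asymptotic solutions of the sequential compound decision problem. *Ann. Math. Statist.* **34**, 1079–1094.

[20] Van Houwelingen, J. C. (1976). Monotone empirical Bayes tests for the continuous one-parameter exponential family. *Ann. Statist.* **4**, 981–989.

[21] Van Ryzin, J. (1966). The sequential compound decision problem with $m\times n$ finite loss matrix. *Ann. Math. Statist.* **37**, 954–975.

[22] Vovk, V. (1990). Aggregating strategies. *Proc. Third Workshop on Computational Learning Theory*, 371–383.

[23] Yang, Y. and Barron, A. (1999). Information-theoretic determination of minimax rates of convergence. *Ann. Statist.* **27**, 1564–1599.
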